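# FALSE STATIONARY POINTS OF QUASICONVEX POLYNOMIALS AND ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a stationary point of a quasiconvex function on an open convex subset of $\mathbb{R}^n$, $n\ge2$, false if it is not a minimizer. A quasiconvex polynomial of degree at most five has no such points unless it is a function of one linear form. Isolated ones appear in degree six, and for fixed $n$ their largest number in degree at most $d$ grows like $d^n$. Nevertheless, away from the minimizers, the level sets of a real-analytic quasiconvex function have locally bounded curvature. They are of class $C^{1,1}$, and of class $C^3$ if $n=2$. Both classes are optimal.

2020 *Mathematics Subject Classification:* 90C26, 26B25, 26E05, 52A20.

*Key words:* quasiconvex polynomial, pseudoconvex function, stationary point, level set, curvature, solution set.

**1. Introduction.** In what follows $X\subset\mathbb{R}^n$, $n\ge2$, is open and convex, $f:X\to\mathbb{R}$ is a quasiconvex function of class $C^\infty$, and $S$ is a convex subset of $X$. We study the points that spoil the first-order description of the solution set $\overline S$ of the program

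$$\text{(P)}\qquad \min\ f(x)\quad\text{subject to}\quad x\in S.$$

Given $\overline x\in\overline S$, put $\tilde S=\{z\in S\mid\langle\nabla f(z),\overline x-z\rangle=0\}$. Ivanov [6, Theorems 3.1 and 3.3] proved that $\overline S=\tilde S$ if $f$ is pseudoconvex, and that for open $S$ this equality forces pseudoconvexity. The elements of $\tilde S\setminus\overline S$ are stationary points that do not minimize $f$. We call such stationary points *false*. By [6, Corollary 4.1], a quasiconvex quadratic function that attains its minimum on $X$ has none. We ask what happens beyond degree two. When do false stationary points first appear, how singular can the level sets be there, and how many such points can there be?

The quadratic case is classical, even without a minimizer; see [3, Chapter 6] for the work of Martos, Ferland and Schaible. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] treated polynomials that are quasiconvex on all of $\mathbb{R}^n$. They showed that those of odd degree are functions of one linear form, and that the homogeneous ones of even degree are convex. Ivanov [7] extended Mangasarian's characterization of $\overline S$ [10] to quasiconvex programs with $\nabla f(\overline x)\ne0$, using the normalized gradient. Kiselman [8, 9] studied how much smoothness survives in projections and sums of convex bodies with analytic boundary. We know of no corresponding result for the level sets of quasiconvex functions.

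Section 3 shows that, apart from functions of one linear form, false stationary points require degree at least six, whatever the domain $X$. Section 4 shows that the curvature of the level sets stays bounded near a false stationary point of an analytic function. The normalized gradient then extends across such points, and Mangasarian's characterization extends to all analytic quasiconvex programs. For polynomials quasiconvex on $\mathbb{R}^n$ we also obtain a curvature inequality whose constant depends only on the degree. Section 5 proves that the regularity results are sharp and constructs polynomials with many false stationary points.

**2. Preliminaries.** Quasiconvexity of $f$ means that all the sets
$$K(z)=\{p\in X\mid f(p)\le f(z)\}$$
are convex. Pseudoconvexity means that $f(p)<f(z)$ implies $\langle\nabla f(z),p-z\rangle<0$. We write
$$X_+=\{z\in X\mid f(z)>\inf\nolimits_X f\},$$
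so the false stationary points are the zeros of $\nabla f$ in $X_+$.

The *order* of $f$ at $z$ is the least $k\ge1$ with $D^kf(z)\neq0$. A nonconstant analytic function has finite order everywhere. A *ridge polynomial* is a polynomial of the form $P(\langle c,\cdot\rangle)$, where $P$ has one variable. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

The first lemma is standard [2, 4]. Part b) follows by applying a) to all points near $p$.

**Lemma 2.1.** *Let $p,z\in X$.*

a) *If $f(p)\le f(z)$, then $\langle\nabla f(z),p-z\rangle\le0$.*

b) *If $f(p)<f(z)$ and $\nabla f(z)\ne0$, then $\langle\nabla f(z),p-z\rangle<0$.*

Hence $f$ is pseudoconvex on $X$ exactly when it has no false stationary points. Also, $\tilde S\setminus\overline S$ consists of the stationary points that lie in $S\setminus\overline S$.

**Lemma 2.2.** *Let $f$ have finite order $k$ at $z_0\in X_+$. Then $k$ is odd, and there are a unit vector $e$, a number $L>0$ and a neighborhood $W$ of $z_0$ on which*
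$$|\nabla f|\le L\,\partial_ef,\qquad L^{-1}\le\partial_e^kf\le L.\tag{1}$$
*In particular, $f$ increases strictly along the segments in $W$ with direction $e$.*

P r o o f. The set $\{f<f(z_0)\}$ is open and nonempty. So it contains a closed ball $B(a,2\rho)$ such that the form $D^kf(z_0)$ does not vanish at $z_0-a$. Let $e=(z_0-a)/|z_0-a|$.

If $p$ is close to $z_0$ and $|u|\le\rho$, then $p-(z_0-a)+u$ lies in this ball and has a smaller value than $p$. Lemma 2.1 a) gives
$$\langle\nabla f(p),z_0-a\rangle\ge\rho|\nabla f(p)|.$$
Thus $y\mapsto f(z_0+ye)-f(z_0)$ is nondecreasing near $0$, where it has a zero of order $k$. Hence $k$ is odd and $\partial_e^kf(z_0)>0$. □

**Lemma 2.3.** *Let a polynomial $P$ be quasiconvex on $\mathbb{R}^n$, vanish on a linear hyperplane $\Pi$, and take a positive value. Then $P$ is invariant under translations by vectors of $\Pi$.*

P r o o f. Let $P(p)>0$. The closed convex set $\{P\le P(p)\}$ contains $\Pi$ and $p$, hence also $p+\Pi$. Therefore $p$ maximizes $P$ on $p+\Pi$. So the derivatives of $P$ along $\Pi$ vanish on the open set $\{P>0\}$, and hence everywhere. □

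**3. The least degree of a polynomial with a false stationary point.** We work with plane sections of $f$. Call a function $\varphi(x,y)$ on an open disc centered at $0\in\mathbb{R}^2$ *normalized* if it is quasiconvex, of class $C^\infty$, and satisfies
$$\varphi(0,0)=0,\qquad \varphi(x,0)\ge0,\qquad \varphi_y\ge0 .$$
Its *height* is the order of the zero of $y\mapsto\varphi(0,y)$ at $0$. We denote the Taylor coefficient of $x^iy^l$ by $c_{il}(\varphi)$, or simply $c_{il}$.

The next lemma underlies both this section and the following one. Its proof passes to a weighted homogeneous principal part, as is customary for convex functions of finite type [13].

**Lemma 3.1.** *Let $\varphi$ be normalized and of finite height $k$. Suppose that $c_{il}\ne0$ for some $(i,l)$ with $l<k$, and put*
$$\gamma=\min\Big\{\frac{i}{k-l}\ \Big|\ l<k,\ c_{il}\ne0\Big\}.$$
*Then $\gamma$ is an even positive integer and $c_{k\gamma,0}>0$. Consequently, every normalized function of height $k$ satisfies*
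$$c_{il}=0\quad\text{whenever}\quad i+2l<2k.\tag{2}$$

P r o o f. We have $\gamma>0$, because $c_{0l}=0$ for $l<k$. Every nonzero coefficient satisfies $i+\gamma l\ge k\gamma$. By Taylor's formula, at each point of $\mathbb{R}^2$,
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-k\gamma}\varphi(\varepsilon x,\varepsilon^\gamma y)=P(x,y):=\sum_{i+\gamma l=k\gamma}c_{il}x^iy^l .$$
Hence $P$ is quasiconvex on the whole plane and nondecreasing in $y$, and $P(x,0)\ge0$. As a polynomial in $y$, it has degree $k$ and constant leading coefficient $c_{0k}$. It follows that $k$ is odd and that $P$ is strictly increasing in $y$.

By the definition of $\gamma$, the polynomial $P$ depends on $x$. Lemma 2.3 therefore shows that $P(x,0)\not\equiv0$. So $k\gamma$ is an integer and $P(x,0)=c_{k\gamma,0}x^{k\gamma}$ with a nonzero coefficient. As $P(x,0)\ge0$, this coefficient is positive and $k\gamma$ is even.

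Now $P_x(1,0)\ne0$ and $P(1,-1)<P(1,0)$. Lemma 2.1 b) gives $P_y(1,0)>0$. Thus $P$ contains a monomial $x^iy$, and $\gamma=k\gamma-i$ is an integer. It is even, because $k\gamma$ is even and $k$ is odd. Finally, $\gamma\ge2$ gives (2). □

**Theorem 3.1.** *Let $f$ be a polynomial of degree $d$ that is quasiconvex on $X$ and is not a ridge polynomial. Suppose that $f$ has order $k$ at a false stationary point. Then $k\ge3$ is odd and*
$$d\ge k+3 .$$
*If $X=\mathbb{R}^n$, then $d\ge2k$.*

P r o o f. Let the point be $0$, and let $f(0)=0$. By Lemma 2.2 and stationarity, $k$ is odd and $k\ge3$. Since $2k\ge k+3$, we may assume that $d<2k$.

Take $e$ from Lemma 2.2, and let $\Pi$ be a linear hyperplane that misses the open convex set $\{f<0\}$. Then $e\notin\Pi$. For each $\xi\in\Pi$, the polynomial
$$\varphi(x,y)=f(x\xi+ye)$$
is normalized on a small disc and has height $k$. Its degree is less than $2k$, so Lemma 3.1 shows that $\varphi=y^ku(x,y)$ for a polynomial $u$. In particular, $f$ vanishes on $\Pi$. If $X=\mathbb{R}^n$, Lemma 2.3 makes $f$ a ridge polynomial. This contradiction proves the last assertion.

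For general $X$, suppose that $d\le k+2$. Then $\deg u\le2$, and after multiplying by a positive number we have $u(0,0)=1$. Near the origin, $\varphi^{1/k}=y\,u^{1/k}$ is analytic and quasiconvex, and its $y$-derivative is positive. Its level curves are the graphs
$$y=G(x,t)=tG_1(x)+t^2G_2(x)+t^3G_3(x)+\cdots.\tag{3}$$
They are concave in $x$ for small $t$ of both signs. Hence the first index $j$ with $G_j''\not\equiv0$, if there is one, is even.

It follows that $G_1$ is affine. The polynomial identity $u(x,0)G_1(x)^k=1$ then forces $u(x,0)=1$. Thus
$$u=1+(\alpha+\beta x)y+\delta y^2 .$$
Substituting (3) into $y=t\,u^{-1/k}$, we find
$$G_2=-\frac{\alpha+\beta x}{k},\qquad G_3=\frac{k+3}{2k^2}(\alpha+\beta x)^2-\frac{\delta}{k}.$$
Since $G_1$ and $G_2$ are affine, so is $G_3$, and therefore $\beta=0$. Thus $\varphi$ does not depend on $x$, for any $\xi\in\Pi$. So $f$ is a ridge polynomial, a contradiction. □

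**Corollary 3.1.** *Let $f$ be a polynomial of degree at most five that is quasiconvex on $X$ and is not a ridge polynomial. Then $f$ is pseudoconvex on $X$. In particular, $\overline S=\tilde S$ for every convex $S\subset X$ and every $\overline x\in\overline S$.*

P r o o f. By Theorem 3.1 there are no false stationary points, so $f$ is pseudoconvex and $\tilde S\subset\overline S$. Conversely, if $z\in\overline S$, then $f$ is constant on $[\overline x,z]$, and so $z\in\tilde S$. □

**Example 3.1.** Both bounds of Theorem 3.1 are attained for every odd $k\ge3$. The polynomial $(y+x^2)^k$ has degree $2k$ and is quasiconvex on $\mathbb{R}^2$. The polynomial $y^k(1+x^2y)$ has degree $k+3$. It is quasiconvex near the origin, because in (3) it gives $G_{xx}=t^2(-2/k+O(t))$. Ridge polynomials must be excluded from Corollary 3.1, as $y^3$ and $3y^4-4y^3$ show.

**4. The level sets near a false stationary point.** The normal curvature of a level set in a unit tangent direction $v$ is $\langle\nabla^2f\,v,v\rangle/|\nabla f|$. At a false stationary point the denominator vanishes. We show that the quotient stays bounded nearby. The proof rescales in order to lower a multiplicity, a scheme also used for Bronshtein's theorem on the roots of hyperbolic polynomials [12].

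**Lemma 4.1.** *Let $\varphi_j$ be normalized functions on a common disc, with $\partial_y\varphi_j(0)>0$. Suppose that they converge, locally uniformly with all derivatives, to a function $\varphi$ of finite height. Then the numbers*
$$\kappa(\varphi_j)=\frac{\partial_x^2\varphi_j(0)}{\partial_y\varphi_j(0)}\ge0$$
*are bounded.*

P r o o f. The limit $\varphi$ is normalized. We use induction on its height $k$. For $k=1$ the denominators have a positive limit, and the claim is clear.

Let $k>1$, and suppose that $\kappa(\varphi_j)\to\infty$ along a subsequence, to which we pass. Put
$$\varepsilon_j=\max\big\{|c_{il}(\varphi_j)|^{1/(2k-i-2l)}\ \big|\ i+2l<2k\big\}.$$
Then $\varepsilon_j>0$, because $c_{01}(\varphi_j)>0$. Also $\varepsilon_j\to0$, by (2) applied to $\varphi$. For large $j$ the functions
$$\psi_j(x,y)=\varepsilon_j^{-2k}\varphi_j(\varepsilon_jx,\varepsilon_j^2y)$$
are normalized on the unit disc, and $\kappa(\psi_j)=\kappa(\varphi_j)$.

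The derivative $\partial_x^i\partial_y^l$ is rescaled by the factor $\varepsilon_j^{\,i+2l-2k}$. This gives three cases.

- For $i+2l<2k$, the largest of the numbers $|c_{il}(\psi_j)|$ equals $1$.
- For $i+2l=2k$, we have $c_{il}(\psi_j)\to c_{il}(\varphi)$.
- For $i+2l>2k$, the derivative $\partial_x^i\partial_y^l\psi_j$ tends to zero uniformly on the disc.

By Taylor's formula, a subsequence of $(\psi_j)$ converges with all derivatives to a normalized polynomial $\psi$. Since $c_{0k}(\psi)=c_{0k}(\varphi)\ne0$, the height of $\psi$ is at most $k$. But $\psi$ has a nonzero coefficient with $i+2l<2k$, so by (2) its height is not $k$. The induction hypothesis now bounds $\kappa(\psi_j)$ along this subsequence, a contradiction. □

**Theorem 4.1.** *Let the quasiconvex $C^\infty$ function $f$ have finite order at $z_0\in X_+$. (For analytic $f$, every $z_0\in X_+$ qualifies.) Then the following hold in a neighborhood of $z_0$.*

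a) *In suitable orthonormal coordinates, the level sets of $f$ are graphs of differentiable concave functions whose gradients have a common Lipschitz constant.*

b) *The outer unit normal $\nu(z)$ to $K(z)$ at $z$ is Hölder continuous with exponent $1/2$. It equals $\nabla f(z)/|\nabla f(z)|$ wherever $\nabla f(z)\ne0$.*

P r o o f. Take $e$, $L$ and $W$ from Lemma 2.2. We claim that, after shrinking $W$,
$$\langle\nabla^2f(p)v,v\rangle\le C\,\partial_ef(p)\,|v|^2\quad\text{if } p\in W,\ \nabla f(p)\neq0,\ \langle\nabla f(p),v\rangle=0.\tag{4}$$
Otherwise there are nonstationary points $p_j\to z_0$ and unit vectors $v_j\perp\nabla f(p_j)$ with
$$\langle\nabla^2f(p_j)v_j,v_j\rangle/\partial_ef(p_j)\to\infty .$$
We may assume that $(v_j)$ converges. Set
$$\varphi_j(x,y)=f(p_j+xv_j+ye)-f(p_j).$$
By (1) and Lemma 2.1 b), these functions are normalized on a common disc and $\partial_y\varphi_j(0)>0$. They converge with all derivatives to a function of finite height, while $\kappa(\varphi_j)\to\infty$. This contradicts Lemma 4.1, and (4) follows.

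Choose orthonormal coordinates $(x,y)\in\mathbb{R}^{n-1}\times\mathbb{R}$ centered at $z_0$, with the $y$-axis along $e$. Choose $\eta>0$, an open ball $D$ centered at $0$, and an open interval $J\ni f(z_0)$ such that $D\times[-\eta,\eta]\subset W$ and
$$f(x,-\eta)<t<f(x,\eta)\quad\text{for all } x\in D,\ t\in J.$$
In this cylinder, each level set $\{f=t\}$, $t\in J$, is a graph $y=g_t(x)$. The function $g_t(x)$ is continuous in $(x,t)$, increasing in $t$ and concave in $x$.

If $t$ is a regular value, then $g_t$ is smooth and $|\nabla g_t|\le L$. Differentiating $f(x,g_t(x))=t$ twice gives
$$-\langle\nabla^2g_t\,\xi,\xi\rangle=\frac{\langle\nabla^2f\,v,v\rangle}{f_y},\qquad v=(\xi,\langle\nabla g_t,\xi\rangle).$$
By (4), $g_t+M|x|^2/2$ is convex for some $M$ independent of $t$. Regular values are dense by Sard's theorem. Passing to limits, we see that for every $t\in J$ the function $g_t$ is $L$-Lipschitz and $g_t+M|x|^2/2$ is convex. A concave function with the latter property is differentiable and has an $M$-Lipschitz gradient. This proves a).

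For b) we use Glaeser's argument [5]. Let $t>t'$ and $u=g_t-g_{t'}$, so that $0<u\le2\eta$. For $x\in\frac12D$ and $0<h<\operatorname{dist}(x,\partial D)$, a step of length $h$ against the gradient gives
$$0\le u(x)-h|\nabla u(x)|+Mh^2 .$$
Taking $h=c\sqrt{u(x)}$ with a small fixed $c$, we obtain
$$|\nabla g_t(x)-\nabla g_{t'}(x)|\le C\,|g_t(x)-g_{t'}(x)|^{1/2}.\tag{5}$$
Let $p=(x,g_t(x))$ and $p'=(x',g_{t'}(x'))$ be near $z_0$. Then $|g_t(x)-g_{t'}(x)|\le(1+L)|p-p'|$. By (5) and a),
$$|\nabla g_t(x)-\nabla g_{t'}(x')|\le C|p-p'|^{1/2}.$$
Since $\nu(p)$ is the unit vector along $(-\nabla g_t(x),1)$, this proves b). □

For analytic $f$ the map $\nu$ is thus defined on all of $X_+$. Put $\nu=0$ on $X\setminus X_+$. The following consequence needs no assumption on $\nabla f(\overline x)$; compare [7, 10].

**Corollary 4.1.** *Let $f$ be analytic and quasiconvex on $X$, and let $\overline x\in\overline S$. Then*
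$$\overline S=\{z\in S\mid\langle\nu(z),\overline x-z\rangle=0\}=\{z\in S\mid\nu(z)=\nu(\overline x),\ \langle\nu(\overline x),z-\overline x\rangle=0\}.$$

P r o o f. The third set lies in the second. If $z\in S\setminus\overline S$, then $z\in X_+$ and $\overline x$ is interior to $K(z)$, so $\langle\nu(z),\overline x-z\rangle<0$. Hence the second set lies in the first.

It remains to show that the first set lies in the third. If $\overline x\notin X_+$, then $\nu=0$ on $\overline S$. Otherwise, separate $S$ by a hyperplane from the nonempty open convex set $\Omega=\{f<f(\overline x)\}$. Near each $z\in\overline S$, the set $\Omega$ is the region below a differentiable graph through $z$. So the hyperplane contains $z$, and $\nu(z)$ is its unit normal pointing away from $\Omega$. □

For polynomials on the whole space, the curvature bound has an affinely invariant form that is independent of the dimension.

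**Theorem 4.2.** *For every $d$ there is a constant $C_d$ with the following property. Let $n$ be arbitrary, and let $f$ be a polynomial of degree at most $d$ that is quasiconvex on $\mathbb{R}^n$. Suppose that*
$$\nabla f(z)\ne0,\qquad\langle\nabla f(z),v\rangle=0,\qquad \max\{f(a+v),f(a-v)\}<f(z).$$
*Then*
$$\langle\nabla^2f(z)v,v\rangle\le C_d\,\langle\nabla f(z),z-a\rangle .$$
*In particular, if $\nabla f(z)\ne0$ and $f<f(z)$ on the closed ball $B(a,\rho)$, then the principal curvatures of the level set at $z$ are at most $C_d|z-a|/\rho^2$.*

P r o o f. The assumptions give $f(a)<f(z)$, so $\langle\nabla f(z),z-a\rangle>0$. If no constant exists, there are admissible $f_j,z_j,a_j,v_j$ such that the polynomials
$$\varphi_j(x,y)=\lambda_j\big(f_j(z_j+xv_j+y(z_j-a_j))-f_j(z_j)\big)$$
satisfy $\kappa(\varphi_j)\to\infty$. Here $\lambda_j>0$ is chosen so that the largest coefficient has modulus $1$. After passing to a subsequence, $\varphi_j\to\varphi$, where $\varphi$ is a nonzero quasiconvex polynomial with $\varphi(0)=0$.

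On the triangle with vertices $(0,0)$ and $(\pm1,-1)$ we have $\varphi\le0$. Since $\varphi$ is a nonzero polynomial, the convex set $\{\varphi<0\}$ is dense in the triangle, and so contains its interior. Hence $\varphi(0,-1/2)<0$, and $\varphi$ has finite height.

It also follows that, for large $j$ and all $(x,y)$ in a fixed disc centered at $0$,
$$\varphi_j(x,y-1/2)<\varphi_j(x,y).$$
By Lemma 2.1 a), $\partial_y\varphi_j\ge0$ on this disc. By Lemma 2.1 b), $\varphi_j(x,0)\ge0$. Thus the $\varphi_j$ are normalized there, which contradicts Lemma 4.1.

The last assertion follows by taking $|v|=\rho$. □

This proof gives no explicit value of $C_d$. We next show that in the plane the level sets gain a further derivative.

**Theorem 4.3.** *Let $n=2$, and let $f$ be analytic and quasiconvex on $X$. Then the level curves of $f$ in $X_+$ are of class $C^3$.*

P r o o f. Fix $z_0\in X_+$, let $k$ be the order of $f$ there, and assume that $f(z_0)=0$. Use the coordinates from the proof of Theorem 4.1, and write $g=g_0$.

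By the Newton–Puiseux theorem, $g(s^q)=\theta(s)$ for small $s\ge0$, where $q\geq1$ is an integer and $\theta$ is real analytic near $0$. Take $q$ minimal. The identity $f(s^q,\theta(s))=0$ persists for small negative $s$, and therefore so does $g(s^q)=\theta(s)$. If $q$ were even, $\theta$ would be even and $q$ could be halved. Hence $q$ is odd, and on both sides of $0$
$$g(x)=\sum_{j\ge1}\theta_j\,(x^{1/q})^j .$$
It suffices to show that no noninteger exponent below $3$ occurs in this series.

Suppose that the least noninteger exponent $\beta$ is less than $3$. Since $g'$ is Lipschitz, $2<\beta<3$. Let $\pi$ be the polynomial formed by the terms of lower exponent, and put $\Delta=\pi-g$. Then
$$c|x|^\beta\le|\Delta(x)|\le C|x|^\beta,\qquad\Delta'(x)=O(|x|^{\beta-1}).\tag{6}$$
Consider the analytic functions
$$\psi(x)=f(x,\pi(x)),\qquad\chi(x)=f_y(x,\pi(x)).$$
We have $\psi(0)=0$ and $\psi\not\equiv0$.

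Fix a small $x$ and let $t=\psi(x)$, so that $g_t(x)=\pi(x)$. Since $f_x+f_yg_t'=0$ on the graph of $g_t$,
$$\psi'(x)=\chi(x)\big(\pi'(x)-g_t'(x)\big).$$
In particular, $\chi\not\equiv0$. By (5) and (6),
$$|\pi'(x)-g_t'(x)|\le|\Delta'(x)|+C|\Delta(x)|^{1/2}=o(|x|).$$
The quotient $\psi'/\chi$ of analytic functions has integer order at $0$, so it is $O(x^2)$. As $\psi=O(|x\psi'|)$, we conclude that
$$\psi(x)/\chi(x)=O(|x|^3).\tag{7}$$

Now put $\omega(s)=f(x,g(x)+s\Delta(x))$ for $0\le s\le1$, and let $\|\cdot\|$ be the maximum norm on $[0,1]$. The function $\omega$ is monotone from $0$ to $\psi(x)$, so $\|\omega\|=|\psi(x)|$. By (1), $|\omega^{(k)}|$ lies between $L^{-1}|\Delta(x)|^k$ and $L|\Delta(x)|^k$. The $k$-th difference of $\omega$ with step $1/k$ therefore gives $|\Delta(x)|^k\le C\|\omega\|$. Hence $\|\omega^{(k)}\|\le C\|\omega\|$.

The interpolation inequality $\|\omega'\|\le C(\|\omega\|+\|\omega^{(k)}\|)$ now yields
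$$\chi(x)|\Delta(x)|=|\omega'(1)|\le C|\psi(x)|,$$
with $C$ independent of $x$. By (7), $\Delta=O(|x|^3)$, which contradicts (6). □

**Remark 4.1.** Finite order cannot be dropped from Theorem 4.1. Let $\sigma(t)=te^{-1/t^2}$ and $\sigma(0)=0$. The function $\sigma\big(2y+\sqrt{x^2+y^2}\big)$ is quasiconvex and of class $C^\infty$, and its zero level $y=-|x|/\sqrt3$ has a corner. Convexity of a single sublevel set is not enough either: the set $\{y^3+x^4\le0\}$ is convex, but its boundary is not of class $C^{1,1}$.

**5. Sharpness, and the number of false stationary points.** All our constructions use one test for quasiconvexity. For a polynomial $F(x,r)$, where $x$ is a vector and $r$ is real, put
$$E=\frac{|F_{xx}|}{F_r}+\frac{2|F_{xr}|\,|F_x|}{F_r^2}+\frac{|F_{rr}|\,|F_x|^2}{F_r^3}\qquad\text{wherever } F_r>0 .$$
Here $|F_{xx}|$ is the operator norm.

**Lemma 5.1.** *Let $\Phi(x)$ be a polynomial, and define a polynomial $f$ on $\mathbb{R}^n$ in one of two ways:*

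a) $f(x,y)=F(x,y+\Phi(x))$, *where $x\in\mathbb{R}^{n-1}$;*

b) $f(x)=F(x,\Phi(x))$, *where $x\in\mathbb{R}^n$.*

*Suppose that, outside a finite set $Z\subset\mathbb{R}^n$, we have $F_r>0$ and the least eigenvalue of $\nabla^2\Phi$ exceeds $E$. Then $f$ is quasiconvex on $\mathbb{R}^n$, and any stationary point outside $Z$ is its unique minimizer.*

P r o o f. Consider a point outside $Z$ and a vector $v\ne0$ with $\langle\nabla f,v\rangle=0$. Let $\xi$ be the $x$-component of $v$. The derivative of the second argument of $F$ along $v$ is $\tau=-\langle F_x,\xi\rangle/F_r$. In both cases $\xi=0$ would give $v=0$. Therefore
$$\begin{aligned}\langle\nabla^2f\,v,v\rangle&=\langle F_{xx}\xi,\xi\rangle+2\langle F_{xr},\xi\rangle\tau+F_{rr}\tau^2+F_r\langle\nabla^2\Phi\,\xi,\xi\rangle\\&\ge F_r\big(\langle\nabla^2\Phi\,\xi,\xi\rangle-E|\xi|^2\big)>0 .\end{aligned}$$
So on a segment that misses $Z$, the maximum of $f$ is attained at an endpoint. Since $n\geq2$, every segment is a limit of such segments. Hence $f$ is quasiconvex.

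At a stationary point outside $Z$ the same computation shows that the Hessian is positive definite. A strict local minimizer of a quasiconvex function is its unique global minimizer. □

**Example 5.1.** For $x\in\mathbb{R}^{n-1}$ let
$$F(x,r)=r^3+|x|^4r+x_1^6,\qquad w=|r|+|x|^2 .$$
Then
$$F_r\ge cw^2,\quad|F_x|\le Cw^{5/2},\quad|F_{xx}|\le Cw^2,\quad|F_{xr}|\le Cw^{3/2},\quad|F_{rr}|\le Cw .$$
Hence $E$ is bounded for $w>0$. By Lemma 5.1, the polynomial
$$f(x,y)=F(x,y+\Lambda|x|^2)$$
is quasiconvex on $\mathbb{R}^n$ for large $\Lambda$. It has degree six. The origin is its only stationary point, and it is false, since $f(0,y)=y^3$. Ridge polynomials have no isolated stationary points. So, by Corollary 3.1, *six is the least degree in which an isolated false stationary point occurs.*

The zero level of $f$ is $y=\phi(x)-\Lambda|x|^2$, where $\phi$ is homogeneous of degree two and
$$\phi\,(\phi^2+|x|^4)=-x_1^6 .$$
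Let $n\ge3$. Then $\phi\not\equiv0$ vanishes to order six at $(0,1,0,\dots,0)$, so it is not a quadratic form. Hence this level set is not twice differentiable at the origin. *For $n\ge3$, the class $C^{1,1}$ in Theorem 4.1 cannot be replaced by $C^2$.*

Finally, let $n\ge2$ and $x=(s,0,\dots,0)$. The ratio $f_{x_1}/f_y$ equals $2\Lambda s+6s$ where $r=0$, and $2\Lambda s+\frac52s$ where $r=s^2$. These two points are at distance $s^2$. So *the Hölder exponent $1/2$ in Theorem 4.1 is optimal.*

**Example 5.2.** Let $n=2$, let $k\ge3$ be odd, and put
$$F(x,r)=r^k+x^{3k-1}r+x^{3k+2},\qquad\mu=\frac{3k-1}{2k-2}\in(1,2],\qquad w=|r|+|x|^{2\mu}.$$
Then $F_r\ge cw^{k-1}$ and $|F_{rr}|\le Cw^{k-2}$. For $i=1,2$ we have
$$|x|^{3k-1-i}\le w^{k-1-i/2}|x|^{i(\mu-1)},\qquad|x|^{3k+2-i}\le w^{k-i/2}|x|^{3-i-(2-i)\mu}.$$
Both exponents of $|x|$ on the right lie in $[0,i]$. Consequently,
$$|F_x|\le C(1+|x|)w^{k-1/2},\quad|F_{xr}|\le C(1+|x|)w^{k-3/2},\quad|F_{xx}|\le C(1+|x|)^2w^{k-1}.$$
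Thus $E\le C(1+x^2)$ for $w>0$. By Lemma 5.1, $f(x,y)=F(x,y+\Lambda(x^2+x^4))$ is quasiconvex on $\mathbb{R}^2$ for large $\Lambda$.

The substitution $r=x^3|x|^{2/k}\rho$ turns $F=0$ into $\rho^k+|x|^{2/k}\rho+1=0$. Hence the zero level of $f$ is
$$y=-\Lambda(x^2+x^4)-(1+o(1))\,x^3|x|^{2/k}\qquad(x\to0).$$
It is not of class $C^{3,\alpha}$ if $\alpha>2/k$. As $k$ is arbitrary, *the class $C^3$ in Theorem 4.3 cannot be replaced by $C^{3,\alpha}$ for any fixed $\alpha>0$.*

Our last result shows that quasiconvexity does not lower the order of growth of the number of stationary points.

**Theorem 5.1.** *For all $n\ge2$ and $m\ge1$ there is a polynomial of degree $8m$, quasiconvex on $\mathbb{R}^n$, with a unique minimizer and exactly $2m^n$ false stationary points. It takes $m^n$ distinct values at these points.*

P r o o f. Let
$$T(s)=\prod_{j=1}^m(s-j),\qquad b(r)=T(r-nm^2),\qquad a(x)=\sum_{i=1}^{n-1}T(x_i)^2,$$
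$$H(r)=\int_0^rb(s)^2(1+s)^{2m-1}ds,\qquad\psi(x)=\sum_{i=1}^{n-1}\lambda_i\int_0^{x_i}T(s)^6ds .$$
The last integral is strictly increasing in $x_i$, so we can choose the $\lambda_i$ to make $\psi$ injective on the grid $\{1,\dots,m\}^{n-1}$. For $0<\varepsilon\le1$ and $x\in\mathbb{R}^n$, define
$$F(x,r)=H(r)+\varepsilon^4a(x)^2b(r)b'(r)+\varepsilon^8\psi(x),\qquad f(x)=F(x,|x|^2).$$
The leading form of $f$ is a positive multiple of $|x|^{8m}$, so $f$ has a minimizer. The set
$$Z=\{x\mid a(x)=0,\ b(|x|^2)=0\}$$
has $2m^n$ points, all with $x_n\neq0$. We verify Lemma 5.1 b) with $\Phi=|x|^2$. All derivatives of $F$ are evaluated at $r=|x|^2$.

For large $|x|$, uniformly in $\varepsilon$, we have $F_r\ge c|x|^{8m-2}$ and $|F_x|\le C|x|^{8m-2}$. Moreover, $F_{xx}$, $F_{xr}$ and $F_{rr}$ are $O(|x|^{8m-3})$. Hence $F_r>0$ and $E<2$ outside a ball $B\supset Z$ that does not depend on $\varepsilon$.

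On $B$ put $\alpha=\varepsilon^2a(x)$, $\beta=|b(r)|$ and $w=\alpha+\beta$. The constants below do not depend on $\varepsilon$. The roots of $b$ are simple, so $(bb')'\ge c-C\beta$. Since $\alpha\le C\varepsilon^2$, for small $\varepsilon$ we get
$$F_r\ge\beta^2+\alpha^2(c-C\beta)\ge c'w^2$$
with $c'>0$. On $B$ we also have
$$|\nabla(a^2)|\le Ca^{3/2},\quad|\nabla^2(a^2)|\le Ca,\quad|\nabla\psi|\le Ca^3,\quad|\nabla^2\psi|\le Ca^2 .$$
It follows that
$$|F_x|\le C\varepsilon w^{5/2},\quad|F_{xx}|\le C\varepsilon^2w^2,\quad|F_{xr}|\le C\varepsilon w^{3/2},\quad|F_{rr}|\le Cw .$$
Hence $E\le C\varepsilon^2<2$ on $B\setminus Z$ for small $\varepsilon$. By Lemma 5.1, $f$ is quasiconvex, and any stationary point outside $Z$ is its unique minimizer.

At the points of $Z$ both $F_x$ and $F_r$ vanish, so these points are stationary. On the line through such a point parallel to the $x_n$-axis, $f$ equals $H(|x|^2)$ plus a constant. As $H$ increases strictly on $[0,\infty)$ and $x_n\ne0$, the point is not a minimizer.

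Finally, the values of $f$ on $Z$ are $H(nm^2+j)+\varepsilon^8\psi(p)$, where $1\le j\le m$ and $p$ runs over the grid. For small $\varepsilon$ these $m^n$ numbers are distinct. □

**Corollary 5.1.** *Let $n\ge2$ and $d\ge8$. Let $N(n,d)$ be the largest number of isolated false stationary points of a polynomial of degree at most $d$ that is quasiconvex on $\mathbb{R}^n$. Then*
$$\lfloor d/8\rfloor^n\le N(n,d)\le(2d)^n .$$
*The same bounds hold for the largest number of values taken at false stationary points.*

P r o o f. The lower bounds follow from Theorem 5.1. By Milnor's theorem [11], a subset of $\mathbb{R}^n$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components. Apply this to $\{\nabla f=0\}$. Each isolated stationary point is a component, and by Sard's theorem $f$ is constant on each component. □
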